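\documentclass[journal,onecolumn,draftcls]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Li}{\operatorname{Li}_2}

\begin{document}

\title{Limits of Redundancy in a k-out-of-n Data Storage System with Restarted Deterministic Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much reliability extra disks can buy when disks fail at rate $\lambda$ and each failure restarts a repair of fixed duration $t_{rep}$. A repair restores up to $b$ disks, so $b=1$ is serial repair and $b=\infty$ is parallel repair. We express the mean time to data loss exactly through generating functions of integer partitions, and show that for finite $b$ the lifetime gained by repair is bounded in $n$. For fixed $k$ and finite $b$, as $\rho=\lambda t_{rep}\to0$, this ceiling is asymptotic to
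$\frac{(k-1)!\,b\,\rho^k}{\lambda\sqrt{b+1}\,\ln(b+1)}\exp\big(\frac{\pi^2 b}{6(b+1)\rho}\big)$.
We also find the best exponent over all rules for starting and abandoning repairs, one at a time, when $n$ is of order $1/\rho$. For fixed $k$ and $b$, and $n\rho\to\nu\in[b,\infty)$, restarting divides the best exponent by exactly $b+1$.
\end{abstract}

\section{Introduction}

The usual way to make an erasure-coded storage system more reliable is to add parity disks. Their value depends on how repairs are carried out. The mean time to data loss (MTDL) under exponential repair is studied in \cite{Chen,Angus,Resch,Arslan}. Vaishampayan and Campello \cite{VC} treated constant repair times in a model where a new failure restarts the repair, as can happen with functional repair. Aggarwal \cite{Agg} found the transform of the time to data loss for serial and parallel repair with such restarts. For fixed $n$ and $k$, as $\rho=\lambda t_{rep}\to0$, he obtained in both cases
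\begin{equation}\label{agg}
\lambda\,\mathrm{MTDL}\sim\frac{(k-1)!}{n!}\,\rho^{-(n-k)}.
\end{equation}
These approximations hold the code fixed. However, an added disk is also a new source of restarts, and with $m$ working disks a repair finishes only with probability $e^{-m\rho}$. How much reliability can redundancy buy in this model, and how much is lost by restarting?

We answer both questions for repairs that restore up to $b$ disks. The MTDL is a weighted count of integer partitions with gaps at most $b$. For finite $b$, the lifetime gained by repair rises to a finite ceiling as $n$ grows. For fixed finite $b$ and $\rho\to0$, we find this ceiling with vanishing relative error, uniformly for $k\rho\le\kappa_0<\ln(b+1)$, and show that it is reached in a Gaussian window around $n=\ln(b+1)/\rho$. We also find how far the agreement of serial and parallel repair in \eqref{agg} extends. When $n\rho$ is bounded and $n-k\ge2$, it holds if and only if $n(n-k)\rho\to0$.

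We then let a controller decide when to start and abandon repairs, and find the optimal exponent for fixed finite $b$ when $k\rho$ and $n\rho$ have distinct finite limits. For fixed $k$, letting first $\rho\to0$ with $n\rho\to\nu$ and then $\nu\to\infty$, the quantity $\rho\ln(\lambda\,\mathrm{MTDL})$ has the following limits.
\begin{center}
\begin{tabular}{l|ccc}
 & serial & up to $b$ disks & parallel\\ \hline
restart at every failure & $\pi^2/12$ & $\pi^2b/(6(b+1))$ & $\pi^2/6$\\
best controller & $\pi^2/6$ & $\pi^2b/6$ & not treated
\end{tabular}
\end{center}
For fixed $k$ and every $0<\nu<\infty$, serial repair without restarts has a strictly larger exponent than parallel repair with restarts.

Several ingredients have precedents. That a bounded repair rate limits the number of replicas a system can sustain was observed for a birth-and-death model in \cite{Chun}. Kemp \cite{Kemp} obtained the Heine and Euler $q$-distributions as steady states of Markov chains. Products of the ratios $a_j$ below occur in Tak\'acs' analysis of machine interference and infinite server queues \cite{Takacs}. For $b=1$ our mean is that of a birth-and-death chain, for which summation formulas and their asymptotic evaluation are standard \cite{DSS}. The form of Lemma~\ref{wkb} is suggested by the WKB method for extinction times \cite{AM,BA}, and we prove the uniform error bound that we need. To our knowledge, the partition formula, the value of the ceiling and the factor $b+1$ are new.

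Section II treats restarted repair and Section III treats controlled repair. Numerical values are in Section IV, followed by conclusions in Section V.

\section{Restarted Repair Model}

We make the following assumptions, with $b\in\{1,2,\dots,\infty\}$.
\begin{enumerate}
\item There are $n$ disks, all working at time zero.
\item Working disks fail independently, each at rate $\lambda$.
\item Whenever some disk is down, one repair is in progress. After running for time $t_{rep}$, it restores $b$ failed disks, or all of them if there are fewer than $b$.
\item Every failure makes the repair begin again.
\item Data is lost when fewer than $k$ disks work, where $1\le k<n$.
\end{enumerate}
The cases $b=1$ and $b=\infty$ are the two models of \cite{Agg}. Let $T$ be the time to data loss, and put
\[
\rho=\lambda t_{rep},\quad q=e^{-\rho},\quad a_j=\frac{q^j}{1-q^j},\quad
M_b(n,k)=\lambda\E[T],\quad H(n,k)=\sum_{m=k}^n\frac1m .
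\]
With no repair at all, $\lambda\E[T]$ would be $H(n,k)$. Thus $M_b-H$ is the lifetime gained by repair, in units of $1/\lambda$.

For $m\ge k$, let $\mathcal P_m$ be the set of partitions $\pi=(\pi_1\ge\dots\ge\pi_r)$ with all parts in $\{k,\dots,m-1\}$ such that consecutive entries of $m,\pi_1,\dots,\pi_r$ differ by at most $b$. The empty partition is included. Write $|\pi|$ for the sum of the parts.

\begin{theorem}\label{exact}
For all $n,k,b$ and $\rho$,
\begin{equation}\label{sum}
M_b(n,k)=\sum_{m=k}^n\frac{N_m}{m},\qquad N_m=\sum_{\pi\in\mathcal P_m}q^{|\pi|}.
\end{equation}
The numbers $N_m$ do not depend on $n$, and satisfy
\begin{equation}\label{rec}
N_m=1+\sum_{j=\max(k,m-b)}^{m-1}a_jN_j .
\end{equation}
For finite $b$, $M_b(n,k)-H(n,k)$ increases to a finite limit $C_b(k)$ as $n\to\infty$. For $b=\infty$, the ratio $M_\infty(n,k)/H(n,k)$ increases to $\prod_{j\ge k}(1-q^j)^{-1}$.
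\end{theorem}

\begin{proof}
Take the number of working disks as the state. From $k\le j<n$, the next state is $j-1$ with probability $1-q^j$ and $\min(j+b,n)$ with probability $q^j$. The mean holding time is $(1-q^j)/(j\lambda)$. From $n$, the next state is $n-1$ after a mean time $1/(n\lambda)$.

Let $N_m$ denote for now the expected number of steps from $m$ to $m-1$ up to data loss. It is finite, since the chain is finite and absorbing. In each state $m$, the mean holding time is the probability of a downward step divided by $m\lambda$. The expected total time in $m$ is therefore $N_m/(m\lambda)$, which gives the first formula in \eqref{sum}. Likewise, the expected number of repairs completed from $j<n$ is $a_jN_j$.

Every path starts in $\{m,\dots,n\}$ and ends outside it, so it leaves this set once more than it enters. The exits are the steps from $m$ to $m-1$. The entrances are the repairs completed from states $j$ with $\max(k,m-b)\le j<m$. Taking expectations gives \eqref{rec}.

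A nonempty partition in $\mathcal P_m$ has a largest part $j$ in the same range. The copies of $j$ contribute $q^j+q^{2j}+\dots=a_j$, and the other parts form an arbitrary member of $\mathcal P_j$. Hence the partition sums also satisfy \eqref{rec}, which determines its solution.

For finite $b$, we have $ba_j\le1/2$ for large $j$. So $N_m\le1+\frac12\max_{j<m}N_j$ for large $m$, and $N_m$ is bounded. Then \eqref{rec} gives $0\le N_m-1=O(q^m)$, and $\sum_m(N_m-1)/m$ converges. For $b=\infty$, the gap condition is void and
\begin{equation}\label{par}
N_m=\prod_{j=k}^{m-1}(1-q^j)^{-1}.
\end{equation}
The ratio $M_\infty/H$ is an average of this increasing sequence with weights $1/m$, whose sum diverges.
\end{proof}

We next evaluate the ceiling $C_b(k)$. For finite $b$, let
\[
A(z)=1+z+\dots+z^b,\qquad B(z)=1+z+\dots+z^{b-1},\qquad x_b=\ln(b+1),
\]
and define $h(x)\ge0$ by $A(h(x))=e^x$. The function $h$ is smooth on $[0,\infty)$ and has positive derivative, with
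\[
h(0)=0,\qquad h'(0)=1,\qquad h(x_b)=1,\qquad h'(x_b)=2/b .
\]
For $b=\infty$, put $h(x)=1-e^{-x}$. In both cases, write
\[
h_j=h(j\rho),\qquad P_m=\prod_{j=k}^{m-1}\frac1{h_j},\qquad
I_b(\kappa,\nu)=\int_\kappa^\nu\max\{0,-\ln h(x)\}\,dx .
\]
For finite $b$, $0\le\kappa\le x_b$ and $z=h(\kappa)$, integration by parts gives
\begin{align}
I_b(\kappa,\infty)&=\kappa\ln z+\int_z^1\frac{\ln A(y)}{y}\,dy\nonumber\\
&=\frac{\pi^2b}{6(b+1)}+\kappa\ln z-\Li(z)+\frac{\Li(z^{b+1})}{b+1},\label{dilog}
\end{align}
where $\Li(z)=\sum_{j\ge1}z^j/j^2$ and $\kappa\ln z=0$ at $\kappa=0$. Also $I_\infty(\kappa,\nu)=\Li(e^{-\kappa})-\Li(e^{-\nu})$.

\begin{lemma}\label{wkb}
Fix a finite $b$ and $0<\kappa_0<x_b$. There are $\delta>0$ and $\theta\in(0,1)$ such that, as $\rho\to0$,
\[
N_m=\big(1+O(\rho+\theta^{m-k})\big)\,\frac{B(h_m)\,P_m}{(1-h_k)\sqrt{A'(h_k)A'(h_m)}}
\]
uniformly for $1\le k\le\kappa_0/\rho$ and $k\le m\le(x_b+\delta)/\rho$.
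\end{lemma}

\begin{proof}
Choose $\delta$ so that $\ln h$ has negative mean on $[\kappa_0,x_b+\delta]$. The average of $\ln h_j$ over $k\le j<m$ increases with both $k$ and $m$. Hence there is $\theta\in(h(\kappa_0),1)$ such that, for small $\rho$ and throughout the stated range,
\begin{equation}\label{grow}
1/P_m\le\theta^{m-k}.
\end{equation}

Put $\phi=B/\sqrt{A'}$, $v_m=N_m/(P_m\phi(h_m))$ and $l=m-k$. Since $a_jh_jB(h_j)=1$, equation \eqref{rec} becomes
\[
v_m=\frac1{P_m\phi(h_m)}+\sum_{i=1}^{\min(b,l)}p_{m,i}v_{m-i},\qquad
p_{m,i}=\frac{\prod_{j=1}^{i-1}h_{m-j}}{B(h_m)}\sqrt{\frac{A'(h_m)}{A'(h_{m-i})}} .
\]
Write $y=h_m$ and $\eta=\rho h'(m\rho)$, so that $h_{m-j}=y-j\eta+O(\rho^2)$ for $j\le\min(b,l)$. Then
\[
B(y)p_{m,i}=y^{i-1}-\frac\eta2\,i(i-1)y^{i-2}+\frac\eta2\,iy^{i-1}\frac{A''(y)}{A'(y)}+O(\rho^2).
\]
When we sum over $1\le i\le b$, the two terms in $\eta$ cancel. Thus
\begin{equation}\label{row}
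\sum_{i=1}^bp_{m,i}=1+O(\rho^2)\qquad(l\ge b).
\end{equation}

We compare $v_m$ with the solution whose coefficients are frozen at $z=h_k$. Let $p_i=z^{i-1}/B(z)$, and define
\[
w_l=\frac{z^l}{\phi(z)}+\sum_{i=1}^{\min(b,l)}p_iw_{l-i}.
\]
The $p_i$ sum to one, so $1-\sum_ip_is^i=(1-s)R_z(s)$ for a polynomial $R_z$ with $R_z(1)=A'(z)/B(z)$. We have
\[
\sum_{l\ge0}w_ls^l=\frac1{\phi(z)(1-s)(1-zs)R_z(s)} .
\]
As $p_1>0$, the polynomial $R_z$ has no zero in $|s|\le1$. By compactness, $(1-zs)R_z(s)$ is bounded away from zero on a disc of radius greater than one, uniformly for $0\le z\le h(\kappa_0)$. After increasing $\theta$ if necessary, the residue at $s=1$ and Cauchy's estimate give
\begin{equation}\label{frozen}
w_l=w_\infty+O(\theta^l),\qquad w_\infty=\frac1{(1-z)\sqrt{A'(z)}} .
\end{equation}

The difference $d_l=v_{k+l}-w_l$ satisfies $d_l=e_l+\sum_ip_{m,i}d_{l-i}$, where
\[
e_l=\left(\frac1{P_m\phi(h_m)}-\frac{z^l}{\phi(z)}\right)+\sum_{i=1}^{\min(b,l)}(p_{m,i}-p_i)w_{l-i}.
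\]
By \eqref{grow},
\[
P_m^{-1}-z^l=\sum_{j=k}^{m-1}P_j^{-1}(h_j-z)z^{m-1-j}=O(\rho l^2\theta^l).
\]
Also $\phi(h_m)-\phi(z)$ and $p_{m,i}-p_i$ are $O(\rho l)$. Hence $e_l=O(\rho)$ for $l<b$. For $l\ge b$, equations \eqref{row} and \eqref{frozen} give $e_l=O(\rho^2+\rho l^2\theta^l)$. There are $O(1/\rho)$ values of $l$, so $\sum_l|e_l|=O(\rho)$.

The sum $\sum_ip_{m,i}$ is at most $1+O(\rho)$ for the first $b$ values of $l$, and satisfies \eqref{row} for the others. By induction,
\[
\max_l|d_l|\le\Big(\prod_m\max\Big\{1,\sum_ip_{m,i}\Big\}\Big)\sum_l|e_l|=O(\rho).
\]
Thus $v_m=w_\infty+O(\rho+\theta^l)$. Since $w_\infty$ is bounded away from zero, the lemma follows.
\end{proof}

Let $\Gamma^*(k)=(k-1)!\,(e/k)^k\sqrt{k/(2\pi)}$, which tends to one as $k\to\infty$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{ceiling}
Fix a finite $b$ and $0<\kappa_0<x_b$. As $\rho\to0$, uniformly for $1\le k\le\kappa_0/\rho$,
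\begin{equation}\label{C}
C_b(k)\sim\frac{b\,\Gamma^*(k)}{x_b(1-h_k)}\sqrt{\frac{2\pi\rho}{(b+1)h_kA'(h_k)}}\;
\exp\left(\frac{I_b(k\rho,\infty)}{\rho}\right)
\end{equation}
and
\begin{equation}\label{window}
\sup_{n>k}\left|\frac{M_b(n,k)-H(n,k)}{C_b(k)}-\Phi\left(\frac{n-x_b/\rho}{\sqrt{b/(2\rho)}}\right)\right|\to0 .
\end{equation}
If in addition $n\le\kappa_0/\rho$ and $n-k\to\infty$, then
\begin{equation}\label{below}
M_b(n,k)\sim\frac{B(h_n)\,P_n}{n(1-h_k)(1-h_n)\sqrt{A'(h_k)A'(h_n)}} .
\end{equation}
\end{theorem}

\begin{proof}
Write $h(x)=xe^{r(x)}$, where $r$ is smooth on $[0,\infty)$. Express $\prod_{j=k}^{m-1}j\rho$ through $\Gamma^*$, and apply the trapezoidal rule to $\sum_jr(j\rho)$. For bounded $m\rho$, this gives
\begin{equation}\label{P}
P_m=(1+O(\rho))\frac{\Gamma^*(k)}{\Gamma^*(m)}\sqrt{\frac{h_m}{h_k}}\,
\exp\left(-\frac1\rho\int_{k\rho}^{m\rho}\ln h(x)\,dx\right).
\end{equation}
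This formula also holds for $b=\infty$.

Put $m_*=\lceil x_b/\rho\rceil$, $m_1=\lfloor(x_b+\delta)/\rho\rfloor$ and $\sigma^2=b/(2\rho)$. Below, $c$ denotes positive constants depending only on $b$ and $\kappa_0$. The function $\ln h$ vanishes at $x_b$ with slope $2/b$, and its slope has a positive lower bound on $(0,x_b+\delta]$. Therefore
\begin{align}
P_m/P_{m_*}&=O\big(e^{-c\rho(m-m_*)^2}\big)&&\text{for }k\le m\le m_1,\label{g1}\\
P_m/P_{m_*}&=e^{-(m-m_*)^2/(2\sigma^2)+o(1)}&&\text{for }m-m_*=O(\sigma).\label{g2}
\end{align}
By \eqref{grow}, $P_{m_*}\ge e^{c/\rho}$.

For $j>m_1-b$, we have $ba_j\le\gamma$ for a constant $\gamma<1$. Induction in \eqref{rec}, followed by Lemma~\ref{wkb} and \eqref{g1}, shows that for all $m>m_1$,
\begin{equation}\label{tail}
N_m\le K:=\max\Big\{\frac1{1-\gamma},N_{m_1-b+1},\dots,N_{m_1}\Big\}=O\big(P_{m_*}e^{-c/\rho}\big).
\end{equation}
Consequently $\sum_{m>m_1}(N_m-1)\le Kb\sum_{j>m_1-b}a_j=O(K/\rho)$.

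Now consider $M_b-H=\sum_{m=k}^n(N_m-1)/m$. The terms with $m>m_1$, the terms with $m<m_*/2$, and the sum $H(m_1,k)$ are all exponentially small in $1/\rho$ relative to $P_{m_*}$. For the remaining terms, Lemma~\ref{wkb} and \eqref{g2} give a Gaussian Riemann sum, whose tails are controlled by \eqref{g1}. Since $B(1)=b$ and $A'(1)=b(b+1)/2$, we obtain, uniformly in $n$,
\[
M_b-H=\left(\Phi\Big(\frac{n-m_*}{\sigma}\Big)+o(1)\right)
\frac{\sqrt{2\pi}\,\sigma}{m_*}\cdot\frac{b\,P_{m_*}}{(1-h_k)\sqrt{A'(h_k)\,b(b+1)/2}} .
\]
Letting $n\to\infty$ and using \eqref{P} gives \eqref{C}. Dividing by that limit gives \eqref{window}.

For \eqref{below}, divide the term $m=n-i$ of \eqref{sum} by the term $m=n$. By Lemma~\ref{wkb}, the ratio is $h_n^i+o(1)$ for each fixed $i$. It is $O((i+1)h(\kappa_0)^i)$ for all $i\le n-k$, because $n/(n-i)\le i+1$. Dominated convergence gives $M_b\sim N_n/(n(1-h_n))$, and Lemma~\ref{wkb} evaluates $N_n$.
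\end{proof}

\begin{corollary}\label{exponent}
For fixed $k$ and fixed finite $b$, as $\rho\to0$,
\begin{equation}\label{fixedk}
C_b(k)\sim\frac{(k-1)!\,b\,\rho^k}{\sqrt{b+1}\,\ln(b+1)}\exp\left(\frac{\pi^2b}{6(b+1)\rho}\right).
\end{equation}
For fixed $b\le\infty$, if $\rho\to0$, $k\rho\to\kappa$ and $n\rho\to\nu$ with $0\le\kappa<\nu<\infty$, then
\[
\rho\ln M_b(n,k)\to I_b(\kappa,\nu).
\]
\end{corollary}

\begin{proof}
For fixed $k$, we have $h_k\sim k\rho$ and
\[
I_b(k\rho,\infty)/\rho=I_b(0,\infty)/\rho+k\ln(k\rho)-k+o(1).
\]
Substituting these and \eqref{dilog} in \eqref{C} gives \eqref{fixedk}.

For the second claim, $M_b$ is within a factor $n$ of $\max_{m\le n}N_m$. If $b=\infty$, this maximum is $P_n$ by \eqref{par}. If $b$ is finite and $\kappa<x_b$, it is within a constant factor of $P_{\min(n,m_*)}$ by Lemma~\ref{wkb} and \eqref{tail}. In both cases \eqref{P} gives the limit. Finally, suppose $\kappa\ge x_b$. By \eqref{sum}, $M_b$ is decreasing in $k$ and is at least $1/n$. Comparison with $k=\lfloor\kappa'/\rho\rfloor$, where $\kappa'\uparrow x_b$, shows that the limit is zero.
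\end{proof}

The exponent in \eqref{fixedk} has a combinatorial reading. Conjugation of partitions exchanges gaps and multiplicities. Partitions with multiplicities at most $b$ have generating function $\prod_{j\ge1}A(q^j)$, whose logarithm is asymptotic to $\pi^2b/(6(b+1)\rho)$ \cite{Andrews}. Thus serial repair has the exponent of partitions into distinct parts, and parallel repair has that of all partitions. The next result locates the point at which the two models separate.

\begin{corollary}\label{threshold}
Let $\rho\to0$, with $n\rho$ bounded and $n-k\ge2$. Then $M_1(n,k)/M_\infty(n,k)\to1$ if and only if $n(n-k)\rho\to0$.
\end{corollary}

\begin{proof}
Form a random subset $S$ of $\{k,\dots,m-1\}$ by including each $j$ independently with probability $q^j$. By \eqref{sum}, the ratio of $N_m$ for $b=1$ to $N_m$ for $b=\infty$ is the probability that $S$ is empty or of the form $\{i,i+1,\dots,m-1\}$. This is at least $\prod_{j=k}^{m-1}q^j\ge e^{-n(n-k)\rho}$, which proves sufficiency.

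For necessity, let $n\rho\le L$. In \eqref{sum} with $b=\infty$, the ratio of term $m$ to term $m+1$ is $(1-q^m)(1+1/m)\le1-e^{-L}+\rho$. The last term is therefore at least a fraction $e^{-L}-\rho$ of the sum. For $m=n$, the set $S$ is not of the required form if it contains $k$ and misses some larger element. Since $\sum_{j=k+1}^{n-1}j\ge n(n-k)/4$,
\[
1-\frac{M_1}{M_\infty}\ge(e^{-L}-\rho)\,e^{-L}\big(1-e^{-n(n-k)\rho/4}\big).\qedhere
\]
\end{proof}

For comparison, suppose that the duration of a repair is exponential with mean $t_{rep}$. The derivation of \eqref{rec} then holds with $a_j=1/(j\rho)$. For $b=\infty$, it gives $N_m=\prod_{j=k}^{m-1}(1+1/(j\rho))$, so the MTDL grows like $n^{1/\rho}$ for fixed $k$ and $\rho$. With deterministic repair, Theorem~\ref{exact} shows that it grows only like $\ln n$.

\section{Controlled Repair Model}

To measure the cost of restarting, we now allow a repair to continue through other failures, as is possible with conventional MDS codes \cite{VC}. We take $b$ finite, keep assumptions 1), 2) and 5), and replace the other two by the following.
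\begin{enumerate}
\item[3')] At most one repair is in progress. It is assigned at most $b$ failed disks when it starts, and restores them after running for time $t_{rep}$.
\item[4')] A controller, who observes the past and may randomize, can start or abandon a repair at any time. Abandoned work is lost.
\end{enumerate}
Let $M_b^{\rm opt}(n,k)$ be the supremum of $\lambda\E[T]$ over all controllers. The rule of Section II is one controller. Another is the \emph{clocked controller}, which starts a repair of as many disks as possible at every multiple of $t_{rep}$ and never abandons it.

The function $\xi(z)=bz\ln(1/z)/(1-z)$ increases from $0$ to $b$ on $(0,1)$. Let $g$ be its inverse, extended by $g(0)=0$ and by $g(x)=1$ for $x\ge b$. Define
\[
J_b(\kappa,\nu)=-\int_\kappa^\nu\ln g(x)\,dx .
\]
For $\nu\ge b$, integration by parts gives
\begin{equation}\label{J}
J_b(0,\nu)=\int_0^1\frac{\xi(z)}z\,dz=\frac{\pi^2b}6 .
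\end{equation}

\begin{theorem}\label{control}
Fix a finite $b$. If $\rho\to0$, $k\rho\to\kappa$ and $n\rho\to\nu$ with $0\le\kappa<\nu<\infty$, then
\[
\rho\ln M_b^{\rm opt}(n,k)\to J_b(\kappa,\nu).
\]
The clocked controller attains this limit.
\end{theorem}

\begin{proof}
We use a drift argument for each bound. Call $(jt_{rep},(j+1)t_{rep}]$ round $j$. Let $X_j$ be the number of disks working at time $jt_{rep}$, after any completion at that time. Let $D_j$ be the number of these disks whose current lifetime ends in round $j$. Given the past, $D_j$ is binomial with parameters $X_j$ and $1-q$. Put $\tau=\lceil T/t_{rep}\rceil$, so that $\rho(\tau-1)\le\lambda T\le\rho\tau$. For $0<z<1$, let
\[
\Psi(x,z)=\sum_{d\ge0}e^{-x}\frac{x^d}{d!}z^{b-d}=z^be^{x(1/z-1)} .
\]
Then $\Psi(x,z)<1$ if $z>g(x)$, and $\Psi(x,z)>1$ if $z<g(x)$.

\emph{Lower bound for the clocked controller.} If $\kappa\ge b$, it suffices to note that $\lambda\E[T]\ge1/n$. Otherwise fix $\kappa<\beta<\min(\nu,b)$ and $0<\epsilon<1$, and set
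\[
z(x)=\epsilon+(1-\epsilon)g(\min(x,\beta)),\qquad W(m)=\prod_{i=1}^mz(i\rho),\qquad m_0=\lfloor\beta/\rho\rfloor .
\]
The function $z$ is continuous with $\epsilon\le z<1$, and $z>g$ on $[0,\beta]$. The states obey
\[
X_{j+1}=X_j-D_j+\min(b,n-X_j),
\]
and we use this equation also for the round in which data is lost. Then $X_\tau\le k+b$.

Suppose $X_j=m\le m_0$. For small $\rho$, we have $n-m\ge b$, and
\[
\frac{\E[W(m-D_j+b)]}{W(m)}=\Psi(m\rho,z(m\rho))+o(1)
\]
uniformly in $m$. Indeed, along any sequence with $m\rho\to x$, the contribution of $D_j=d$ converges to the corresponding term of $\Psi(x,z(x))$, and it is at most $(\beta/\epsilon)^d/d!$. By compactness of $[0,\beta]$, the ratio is at most one for small $\rho$.

If $X_j>m_0$, then $X_{j+1}$ stochastically dominates a binomial variable with parameters $m_0$ and $q$. As $W$ is decreasing, the conditional mean of $W(X_{j+1})$ is at most
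\[
W(m_0)\big(q+(1-q)/\epsilon\big)^{m_0}\le e^{\beta/\epsilon}W(m_0).
\]
In both cases the mean increase of $W$ in one round is at most $e^{\beta/\epsilon}W(m_0)$. Since $W$ is bounded and $\tau$ is almost surely finite, optional stopping gives
\[
W(k+b)\le\E[W(X_\tau)]\le W(m_0)\big(1+e^{\beta/\epsilon}\E[\tau]\big).
\]
Hence $\liminf\rho\ln(\lambda\E[T])\ge-\int_\kappa^\beta\ln z(x)\,dx$. Now let $\epsilon\downarrow0$ and $\beta\uparrow\min(\nu,b)$.

\emph{Upper bound for every controller.} Here we set $X_\tau=k-1$. Completions are at least $t_{rep}$ apart, so each round contains at most one. Therefore
\begin{equation}\label{step}
X_{j+1}\le\max(k-1,X_j-D_j+b).
\end{equation}
We claim that there is $c>0$, depending only on $b$ and $\nu$, such that for small $\rho$ and any past with $X_j=m\ge k$,
\begin{equation}\label{down}
\Pr(X_{j+1}<m\mid\text{past})\ge c\,(m\rho)^{2b}.
\end{equation}
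If $m>b$, use the event $D_j=b+1$. Its probability is at least a constant times $(m\rho)^{b+1}$, and $m\rho\le\nu+1$. If $m\le b$, consider the event that all $m$ disks fail in the first half of the round, and that every disk restored in that half fails within $t_{rep}/2$ of its restoration. This has probability at least $(1-e^{-\rho/2})^{2b}$. It forces data loss by the middle of the round if no repair ends in the first half, and by the end of the round otherwise. This proves \eqref{down}.

Fix $0<\epsilon<\min(1,\nu-\kappa)$, put $z_0=(1-\epsilon)g$, and now define
\[
z(x)=\begin{cases}\min\{z_0(x),\,cx^{2b}/2\},&x\le\kappa+\epsilon,\\ z_0(x),&x>\kappa+\epsilon,\end{cases}
\qquad W(m)=\prod_{i=k}^mz(i\rho).
\]
Again $W$ is decreasing, and $W(k-1)=1$. If $X_j=m\ge k$ and $m\rho\le\kappa+\epsilon$, then by \eqref{down} the conditional mean of $W(X_{j+1})$ is at least $c(m\rho)^{2b}W(m-1)\ge2W(m)$.

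On the compact interval $[\kappa+\epsilon,\nu+1]$, we have $\Psi(x,z_0(x))>1$. So there are $d_0$ and $\eta\in(0,1)$ such that the terms $d\le d_0$ of this series sum to at least $1+2\eta$ throughout the interval. Suppose $m\rho>\kappa+\epsilon$ and $d\le d_0$. For small $\rho$, we have $m-d+b\ge k$ and, uniformly in $m\le n$,
\[
W(m-d+b)/W(m)\ge z_0(m\rho)^{b-d}-o(1).
\]
Here we used $z=z_0$ above $m\rho$ when $d\le b$, and $z\le z_0$ when $d>b$. By \eqref{step} and the Poisson limit for $D_j$, the conditional mean of $W(X_{j+1})$ is at least $(1+\eta)W(m)$ for small $\rho$.

Thus the mean increase of $W$ is at least $\eta W(n)$ in every round up to data loss. Since $W\le1$, stopping at $\min(\tau,j)$ and letting $j\to\infty$ gives $\E[\tau]\le1/(\eta W(n))$. No constant depends on the controller. As $-\ln z$ is monotone and integrable near zero, its Riemann sums converge, and
\begin{align*}
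\limsup\rho\ln M_b^{\rm opt}&\le-\int_\kappa^\nu\ln z(x)\,dx\\
&\le J_b(\kappa,\nu)-\nu\ln(1-\epsilon)+\int_\kappa^{\kappa+\epsilon}\big|\ln(cx^{2b}/2)\big|\,dx .
\end{align*}
Letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

\begin{corollary}\label{price}
Fix a finite $b$, and let $\rho\to0$, $k\rho\to0$ and $n\rho\to\nu\in(0,\infty)$. If $\nu\ge b$, then
\[
\frac{\ln M_b^{\rm opt}(n,k)}{\ln M_b(n,k)}\to b+1 .
\]
For every $\nu\in(0,\infty)$, clocked serial repair has a strictly larger exponent than restarted parallel repair, that is, $J_1(0,\nu)>I_\infty(0,\nu)$.
\end{corollary}

\begin{proof}
Since $b>x_b$, the first claim follows from Corollary~\ref{exponent}, Theorem~\ref{control}, \eqref{dilog} and \eqref{J}.

For the second, take $b=1$ and let $\Delta(\nu)=J_1(0,\nu)-I_\infty(0,\nu)$. Then $\Delta(0)=0$ and $\Delta(\infty)=\pi^2/6-\pi^2/6=0$. With $y=1-e^{-\nu}$, the derivative $\Delta'(\nu)=\ln(y/g(\nu))$ has the sign of $\xi(y)-\nu$, which is the sign of
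\[
(1-y)\ln(1-y)-y\ln y .
\]
This function vanishes at $0$ and $1/2$, is strictly concave between them, and is antisymmetric about $1/2$. So $\Delta$ strictly increases up to $\nu=\ln2$ and strictly decreases afterwards. Hence $\Delta>0$ on $(0,\infty)$.
\end{proof}

Restarts also limit the number of data disks. For $\ln(b+1)\le\kappa<b$ and $\nu>\kappa$, the restarted exponent $I_b(\kappa,\nu)$ is zero, while $J_b(\kappa,\nu)$ is positive.

\section{Numerical Results}

Table~\ref{tab} lists values of \eqref{sum} for $k=1$ and $\rho=0.1$, computed from \eqref{rec}. Serial repair gains little beyond $n=10$, and repair in pairs gains little beyond $n=20$. The windows in \eqref{window} are centered at $6.9$ and $11.0$. The ceilings are $C_1(1)\approx433$ and $C_2(1)\approx6210$, for which \eqref{C} gives about $425$ and $6160$. The fixed-code approximation \eqref{agg} eventually decreases in $n$, whereas the exact values always increase.

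\begin{table}[hbtp]
\centering
\caption{$\lambda\,\mathrm{MTDL}$ for $k=1$ and $\rho=0.1$, to three significant digits}\label{tab}
\begin{tabular}{l|rrrrr}
$n$ & 5 & 10 & 15 & 20 & 25\\ \hline
$b=1$ & 114 & 408 & 436 & 436 & 437\\
$b=2$ & 200 & 2740 & 5670 & 6190 & 6210\\
$b=\infty$ & 217 & 5850 & 37200 & 116000 & 244000\\
Approximation \eqref{agg} & 83.3 & 276 & 76.5 & 4.11 & 0.0645
\end{tabular}
\end{table}

With the rate of four failures per year used in \cite{Agg} and a repair time of one day, $\rho\approx0.011$, and the serial window is centered near $n=63$.

\section{Conclusions}

When every failure restarts a deterministic repair of at most $b<\infty$ disks, the lifetime gained by repair is bounded in $n$. For fixed $k$ and $b$ and small $\rho$, the bound is given asymptotically by \eqref{fixedk} and is reached at about $\ln(b+1)/\rho$ disks. When $k\rho$ and $n\rho$ have distinct finite limits, a clocked rule that never restarts has the best possible exponent. That exponent is $b+1$ times the restarted one when $k\rho\to0$ and $n\rho\to\nu\in[b,\infty)$. For controlled repair we have found only the exponent, and the optimal prefactor remains open.

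\end{document}
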